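\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\bP}{\bar{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bg}{\bar{\tilde g}}

\begin{document}

\title{Partially Observed Optimal Control for Mean-Field SDEs with Square-Integrable Controls}
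\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a partially observed control problem of mean-field type in the weak formulation, with correlated state and observation noises and a cost of quadratic growth. Two moments of the control make the cost finite, whereas the maximum principle of Tang and Meng requires four. We close this gap for costs that are coercive in the control. The coefficients are Lipschitz, and a compatibility condition links the observation drift to the coefficient of the observation noise. We prove that every square-integrable optimal control has a moment of some order $\beta>2$, and deduce the maximum principle in the whole square-integrable class. It holds in local form for a convex control domain and $C^1$ data. It holds in Peng's form for an arbitrary domain and $C^2$ data with bounds on the second derivatives, if the mean-field term is taken under the controlled probability and is bounded in the control variable. Without coercivity, both forms hold under any moment of order greater than two. Examples with random coefficients show that no $\beta>2$ works for all problems and that the compatibility condition cannot be dropped. As an application, we obtain the optimality condition for a mean-field linear quadratic problem with linear observation and controlled diffusion.
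\end{abstract}

\section{Introduction}

\subsection{Basic Notations}

Fix $T\in(0,\infty)$. Let $(\Omega,\mathscr F,\PP)$ carry independent Brownian motions $W$ and $Y$, of dimensions $d$ and $d'$. We write $\mathbb F=\{\mathscr F_t\}$ and $\mathbb F^Y=\{\mathscr F^Y_t\}$ for the augmented filtrations of $(W,Y)$ and of $Y$, and take $\mathscr F=\mathscr F_T$. Let $\mathbb H$ be a separable real Hilbert space. Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. For a possibly random function $f$ of time, set
\[
f^*_t=\sup_{t'\le t}|f(t')|,\qquad |f|_t=\Big(\int_0^t|f(t')|^2dt'\Big)^{1/2},\qquad \|f\|=\Big(\int_{[0,T]}|f|^2d\nu\Big)^{1/2}.
\]
The constant $K$ is fixed in Assumption \ref{ass:1}. Constants $K_0$ and $K_s$ depend only on $K$, $T$, the dimensions and, for $K_s$, an exponent $s$. Constants $C$ may also depend on the other fixed data, such as the initial state or a given control, but never on the parameters $\lambda$ and $\eps$ used below. The constants $K_0,K_s,C$ may change between occurrences.

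\subsection{Formulation of the Optimal Control Problem}

Let $U\subset\R^k$ be a nonempty Borel set. After a translation, we assume $0\in U$. A \emph{control} is a $U$-valued $\mathbb F^Y$-progressive process $u$ whose \emph{energy} $|u|_T^2$ is a.s.\ finite. By convention $u(T)=0$. A control has \emph{bounded energy} if $|u|_T\in L^\infty(\PP)$. With $\theta(t)=(x(t),\mu(t),u(t))$, the state and the observation are
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dx(t)&=b(t,\theta(t))dt+g(t,\theta(t))dW(t)+\tilde g(t,\theta(t))dW^u(t),\qquad x(0)=a\in\R^n,\\
dY(t)&=h(t,\theta(t))dt+dW^u(t),\\
\mu(t)&=\E^u[\phi(t,x(t),u(t))]+\E[\psi(t,x(t),u(t))].
\end{aligned}
\right.
\end{equation}
Here $\E^u$ refers to the controlled probability $\PP^u$, under which $(W,W^u)$ is a Brownian motion. The cost is
\begin{equation}\label{eq:cost}
J(u)=\E^u\Big[\int_0^Tl(t,\theta(t))dt+m(x(T),\mu(T))\Big].
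\end{equation}
We put $l(T,x,\mu,u)=m(x,\mu)$, so that $J(u)=\E^u\int l\,d\nu$.

The coefficients $b,g,\tilde g,h,l,\phi,\psi$ are $\mathbb F$-progressive random functions of $\theta=(x,\mu,u)\in\R^n\times\mathbb H\times\R^k$. They take values in $\R^n$, $\R^{n\times d}$, $\R^{n\times d'}$, $\R^{d'}$, $\R$, $\mathbb H$ and $\mathbb H$, respectively, and $\phi,\psi$ do not depend on $\mu$. The model of Tang and Meng (2016) has $\phi=0$ and $\psi=(x,u)$. The choice $\phi=(x,u)$, $\psi=0$ gives the means under the controlled probability.

\begin{ass}\label{ass:1}
For all $(t,\omega)$ and all $\theta,\theta'$:
\begin{enumerate}
\item[(i)] $|f(t,0)|\le K$ and $|f(t,\theta')-f(t,\theta)|\le K|\theta'-\theta|$ for $f=b,g,\tilde g,h,\phi,\psi$;
\item[(ii)] $|\tilde g(t,\theta)(h(t,\theta')-h(t,\theta))|\le K|\theta'-\theta|$;
\item[(iii)] $|l(t,0)|\le K$ and $|l(t,\theta')-l(t,\theta)|\le K(1+|\theta|+|\theta'|)|\theta'-\theta|$.
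\end{enumerate}
Moreover, either $\psi\equiv0$ or $|h|\le K$ everywhere.
\end{ass}

\begin{ass}[Coercivity]\label{ass:2}
There is $c>0$ such that, for $t<T$, $u\in U$ and all $x,\mu$,
\[
l(t,x,\mu,u)\ge c|u|^2-K(1+|x|+|\mu|^2),\qquad m(x,\mu)\ge-K(1+|x|+|\mu|^2).
\]
\end{ass}

\begin{rmk}
We call (ii) the compatibility condition. Given (i), it holds with a larger constant if $\tilde g$ is bounded, or if $h$ does not depend on $\theta$. For bounded $h$ it says exactly that $\tilde gh$ is Lipschitz. Tang and Meng (2016) do not list it among their hypotheses, but Proposition \ref{prop:fail} shows that their Theorem 2.1 is false without some additional condition.
\end{rmk}

To give \eqref{eq:state} a meaning, we first freeze the mean-field term. A \emph{pair} $\alpha=(u,\mu)$ consists of a control and a deterministic $\mu\in L^2(\nu;\mathbb H)$. Let $(x^\alpha,Z^\alpha)$ solve
\begin{equation}\label{eq:frozen}
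\left\{
\begin{aligned}
dx^\alpha&=(b^\alpha-\tilde g^\alpha h^\alpha)dt+g^\alpha dW+\tilde g^\alpha dY,& x^\alpha(0)&=a,\\
dZ^\alpha&=Z^\alpha\la h^\alpha,dY\ra,& Z^\alpha(0)&=1,
\end{aligned}
\right.
\end{equation}
where $f^\alpha(t)=f(t,x^\alpha(t),\mu(t),u(t))$. By (ii) with $\theta'=0$, the product $\tilde gh$ has linear growth. Its Lipschitz constant in $x$ on $\{|x|\le j\}$ is at most $K_0(1+j+|\mu(t)|+|u(t)|)$, which is a.s.\ integrable in time. Hence \eqref{eq:frozen} has a unique global strong solution, and $Z^\alpha>0$.

We call $\alpha$ \emph{regular} if $\E Z^\alpha(T)=1$ and $\E[Z^\alpha(T)|u|_T^2]<\infty$. Then $\PP^\alpha=Z^\alpha(T)\PP$ is equivalent to $\PP$, and $(W,W^\alpha)$ with $W^\alpha=Y-\int_0^\cdot h^\alpha dt$ is a $\PP^\alpha$-Brownian motion. Let $\|\cdot\|_{s,\alpha}$ be the norm of $L^s(\PP^\alpha)$, and set
\[
\Gamma(\alpha)(t)=\E^\alpha\phi^\alpha(t)+\E\psi^\alpha(t),\qquad
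\kappa_\alpha(t)=\big\|1+|x^\alpha(t)|+|u(t)|\big\|_{2,\alpha}.
\]
By Lemma \ref{lem:est}(a) below, $\kappa_\alpha\in L^2(\nu)$ and $|\Gamma(\alpha)|\le K_0\kappa_\alpha$.

\begin{defn}
A control $u$ is \emph{admissible} if there is $\mu$ such that $(u,\mu)$ is regular and $\Gamma(u,\mu)=\mu$. We denote the set of admissible controls by $U_{ad}$.
\end{defn}

By Lemma \ref{lem:wp}, this $\mu$ is unique. We write $\mu^u,x^u,\PP^u$ for the associated objects. Thus $u$ is admissible when Girsanov's construction solves \eqref{eq:state} and
\begin{equation}\label{eq:energy}
\E^u\int_0^T|u(t)|^2dt<\infty.
\end{equation}
The cost \eqref{eq:cost} is finite on $U_{ad}$.

\begin{pro}\label{pro:main}
Minimize $J(u)$ over $u\in U_{ad}$. A minimizer is called an optimal control.
\end{pro}

We end this subsection with the basic estimates and the solvability of \eqref{eq:state}.

\begin{lem}\label{lem:est}
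Let Assumption \ref{ass:1} hold, and let $\alpha=(u,\mu)$ and $\alpha'=(u',\mu')$ be regular.

{\rm(a)} For $s\ge2$,
\begin{equation}\label{eq:mom}
\|(x^\alpha)^*_t\|_{s,\alpha}\le K_s\big(1+|a|+|\mu|_t+\||u|_t\|_{s,\alpha}\big).
\end{equation}
If $|h|\le K$, then $(Z^\alpha)^*_T$ and $(1/Z^\alpha)^*_T$ have moments of all orders under $\PP$ and $\PP^\alpha$, bounded independently of $\alpha$. In that case
\begin{equation}\label{eq:ref}
\E|\xi|\le K_s\|\xi\|_{s,\alpha},\qquad s>1.
\end{equation}

{\rm(b)} Suppose $|u'-u|_t+|\mu'-\mu|_t\le\rho$ a.s.\ for a constant $\rho$. For $s>1$, under either of $\PP^\alpha$ and $\PP^{\alpha'}$,
\begin{equation}\label{eq:stab}
\|(x^{\alpha'}-x^\alpha)^*_t\|_{L^s}\le K_s\rho,\qquad \|(\log(Z^{\alpha'}/Z^\alpha))^*_t\|_{L^s}\le K_s(\rho+\rho^2).
\end{equation}
For $\mathscr F_t$-measurable $\xi$,
\begin{equation}\label{eq:change}
|\E^{\alpha'}\xi-\E^\alpha\xi|\le K_s(\rho\wedge1)\big(\|\xi\|_{s,\alpha}+\|\xi\|_{s,\alpha'}\big).
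\end{equation}
If also $|u'(t)-u(t)|\le\gamma$ a.s.\ for a constant $\gamma$, then
\begin{equation}\label{eq:Gamma}
|\Gamma(\alpha')(t)-\Gamma(\alpha)(t)|\le K_0\rho\,(\kappa_\alpha+\kappa_{\alpha'})(t)+K_0\gamma.
\end{equation}
\end{lem}

\begin{proof}
Under $\PP^\alpha$ the state has drift $b$ and diffusion $(g,\tilde g)$. So \eqref{eq:mom} follows from the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities. The bounds on $Z^\alpha$ for bounded $h$ are standard, and \eqref{eq:ref} follows by H\"older's inequality.

For (b), write $\delta f=f^{\alpha'}-f^\alpha$. Since $dW^\alpha=dW^{\alpha'}+\delta h\,dt$,
\begin{equation}\label{eq:diff}
\begin{aligned}
d\,\delta x&=(\delta b-\tilde g^\alpha\delta h)dt+\delta g\,dW+\delta\tilde g\,dW^{\alpha'},\\
d\log(Z^{\alpha'}/Z^\alpha)&=\la\delta h,dW^{\alpha'}\ra+\tfrac12|\delta h|^2dt.
\end{aligned}
\end{equation}
By (i) and (ii), $\delta h$ and the coefficients in the first line are bounded by $2K|\delta\theta|$. This gives \eqref{eq:stab} under $\PP^{\alpha'}$, and under $\PP^\alpha$ by symmetry. Estimate \eqref{eq:change} follows from \eqref{eq:stab}, H\"older's inequality and
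\[
|z'-z|\le(z+z')\big(1\wedge|\log(z'/z)|\big),\qquad z,z'>0.
\]
Finally,
\[
\Gamma(\alpha')(t)-\Gamma(\alpha)(t)=\E^{\alpha'}\delta\phi(t)+\E\,\delta\psi(t)+(\E^{\alpha'}-\E^\alpha)\phi^\alpha(t).
\]
The first two terms are bounded by $K_0(\rho+\gamma)$, by \eqref{eq:stab} and \eqref{eq:ref}. By \eqref{eq:change} with $s=2$, the third is bounded by $K_0(\rho\wedge1)(\kappa_\alpha(t)+\kappa_{\alpha'}(t)+\rho+\gamma)$. Since $\kappa_\alpha\ge1$, this proves \eqref{eq:Gamma}.
\end{proof}

\begin{lem}\label{lem:wp}
Let Assumption \ref{ass:1} hold. The function $\mu^u$ is unique for each $u\in U_{ad}$. Every control of bounded energy is admissible. If $h$ is bounded, so is every control with $\E|u|_T^\beta<\infty$ for some $\beta>2$.
\end{lem}

\begin{proof}
For regular pairs $\alpha,\alpha'$ with the same control, \eqref{eq:Gamma} gives
\begin{equation}\label{eq:contr}
|\Gamma(\alpha')-\Gamma(\alpha)|_t^2\le K_0\int_0^t(\kappa_\alpha+\kappa_{\alpha'})^2(t')\,|\mu'-\mu|_{t'}^2\,dt'.
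\end{equation}
Uniqueness follows from Gronwall's inequality, because $\Gamma(u,\mu)$ does not depend on $\mu(T)$.

Let $|u|_T^2\le\lambda$, and let $T_j$ be the first time that $|h^\alpha|_t$ reaches $j$, capped at $T$. Under $Z^\alpha(T_j)\PP$, the proof of \eqref{eq:mom} applies up to $T_j$. Hence
\[
\E[Z^\alpha(T_j)\log Z^\alpha(T_j)]=\tfrac12\E\big[Z^\alpha(T_j)|h^\alpha|_{T_j}^2\big]\le C(1+|\mu|_T^2+\lambda).
\]
Thus $Z^\alpha$ is a martingale, and the same bound holds at $T$. Using H\"older's inequality in the case of bounded $h$, we obtain three facts in both cases of the lemma. Every pair $(u,\mu)$ is regular. The number $\E^{(u,\mu)}|u|_T^2$ is bounded in $\mu$. The variables $Z^{(u,\mu)}(T)|u|_T^2$ are uniformly $\PP$-integrable when $|\mu|_T$ stays bounded.

By \eqref{eq:mom}, $|\Gamma(u,\mu)|_t^2\le C_1+C_1\int_0^t|\mu|_{t'}^2dt'$ for some $C_1=C_1(u)$. So $\Gamma(u,\cdot)$ preserves the closed set
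\[
\mathcal K=\{\mu\in L^2(0,T;\mathbb H):\ |\mu|_t^2\le C_1e^{C_1t}\text{ for all }t\}.
\]
Give $\mathcal K$ the metric of the norm $\sup_te^{-jt/2}|\mu|_t$. By \eqref{eq:contr}, the squared Lipschitz constant of $\Gamma(u,\cdot)$ is at most a fixed multiple of
\[
\frac1j+\sup_{\mu\in\mathcal K}\E\big[Z^{(u,\mu)}(T)\zeta_j\big],\qquad \zeta_j=\sup_t\int_0^te^{-j(t-t')}|u(t')|^2dt'.
\]
Since $\zeta_j\le|u|_T^2$ and $\zeta_j\to0$ a.s., this tends to zero as $j\to\infty$. The contraction principle gives a fixed point $\mu$, and we put $\mu(T)=\Gamma(u,\mu)(T)$.
\end{proof}

\subsection{Related Development and Contributions of This Paper}

Maximum principles under partial observation were developed by Bensoussan (1983), Li and Tang (1995) and Tang (1998), among others. The last two papers treat nonconvex control domains by the method of Peng (1990), and Tang (1998) allows correlated noises. For mean-field models, see Wang et al.\ (2014), Djehiche and Tembine (2016), Tang and Meng (2016), Buckdahn et al.\ (2017), Nie and Yan (2022), Chen and Wu (2023) and Li et al.\ (2023).

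In the weak formulation, a variation of the control changes the probability. The derivative of $J$ therefore contains the product of the random cost and the derivative of the likelihood. Under \eqref{eq:energy} a quadratic cost is merely integrable, so this product need not be. The difficulty is usually avoided by a stronger hypothesis. Tang and Meng (2016) lowered the eighth moments required in earlier work to $\E|u|_T^4<\infty$. They also observed that two moments suffice for bounded data, which excludes quadratic costs. Among recent papers, Asadzade et al.\ (2026) use a compact control set, and Xiong and Yang (2026), who study counting observations, use moments of all orders. Sun et al.\ (2025) pose a linear quadratic (LQ) problem with linear observation and controlled diffusion over square-integrable controls. They derive a maximum principle for a restricted problem with bounded energy, and obtain near-optimal controls for the original one. To our knowledge, the maximum principle under \eqref{eq:energy} alone was not known for nonlinear systems with state-dependent observation and costs of quadratic growth, even without a mean-field term.

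This paper makes three contributions. First, under Assumptions \ref{ass:1} and \ref{ass:2}, optimality itself improves \eqref{eq:energy} to a moment of order $\beta>2$. No convexity or differentiability is needed. Second, any such moment is enough for the maximum principle. We prove the local form for convex $U$ and $C^1$ data (Theorem \ref{thm:main}), and Peng's form under the additional Assumption \ref{ass:3} (Theorem \ref{thm:peng}). For coercive costs, both therefore hold under \eqref{eq:energy} alone. The observation drift may grow linearly when $\psi=0$. Third, no class defined by a higher moment is adequate. For each $\beta>2$ we give a uniformly convex LQ problem, with a bounded random terminal weight, whose unique optimal control has no moment of order $\beta$. We do not address the general existence of optimal controls, and we leave open the noncoercive case with exactly two moments.

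Several ideas come from elsewhere. Self-improving integrability is due to Meyers (1963) and Gehring (1973), and for minimizers of variational integrals to Giaquinta and Giusti (1982). Its martingale counterpart goes back to Dol\'eans-Dade and Meyer (1979); see Delbaen et al.\ (1997) for reverse H\"older inequalities in quadratic hedging. We use the hole-filling device of Widman (1971), with levels of accumulated energy in place of balls. Our first example adapts the staircase construction of Faraco (2003). The adjoint equations follow Tang (1998) and Tang and Meng (2016), and from the latter we take the idea of expressing the cost difference directly through the Hamiltonian.

Section 2 states and proves the main theorem. Section 3 treats general control domains. Section 4 contains the LQ application and the two examples.

\section{Stochastic Maximum Principle for Square-Integrable Controls}

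Fix $\bar u\in U_{ad}$. A bar marks the objects associated with it: $\bar\alpha=(\bar u,\bar\mu)$, $\bar\theta=(\bar x,\bar\mu,\bar u)$, $\bar Z$, $\bP$, $\bar W=W^{\bar\alpha}$ and $\bar f(t)=f(t,\bar\theta(t))$. Derivatives are abbreviated in the same way.

Given processes $(r,R,\tilde R,p,q,\tilde q)$ and a deterministic $\Lambda\in L^2(\nu;\mathbb H)$, define the Hamiltonian for $t<T$ by
\[
H(t,\theta)=\la p,b(t,\theta)\ra+\la q,g(t,\theta)\ra+\la\tilde q,\tilde g(t,\theta)\ra+\la\tilde R-\bg^\top p,h(t,\theta)\ra+l(t,\theta),
\]
and put $H(T,\theta)=m(x,\mu)$. The factor $\bg=\tilde g(t,\bar\theta(t))$ does not vary with $\theta$. For $t\le T$, set
\[
\cH(t,\theta)=H(t,\theta)+\big\la\Lambda(t),\phi(t,x,u)+\bar Z(t)^{-1}\psi(t,x,u)\big\ra.
\]
When the coefficients are differentiable in $(x,\mu)$, the adjoint equation is
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
-dr&=(\bar l+\la\Lambda,\bar\phi\ra)dt-\la R,dW\ra-\la\tilde R,d\bar W\ra,& r(T)&=\bar l(T)+\la\Lambda(T),\bar\phi(T)\ra,\\
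-dp&=\bar\cH_x\,dt-q\,dW-\tilde q\,d\bar W,& p(T)&=\bar\cH_x(T),\\
\Lambda(t)&=\bE[\bar H_\mu(t)]\quad\nu\text{-a.e.}
\end{aligned}
\right.
\end{equation}
By a solution we mean an $\mathbb F$-adapted one for which $(r,p)^*_T$ and $|(R,\tilde R,q,\tilde q)|_T$ belong to $L^s(\bP)$ for some $s>1$. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:1} hold, and let $\bar u$ be optimal for Problem \ref{pro:main}.

{\rm(i)} If Assumption \ref{ass:2} holds, there is $\beta>2$, depending only on $K,c,T$ and the dimensions, such that
\begin{equation}\label{eq:higher}
\bE\Big[\Big(\int_0^T|\bar u(t)|^2dt\Big)^{\beta/2}+\sup_{t\le T}|\bar x(t)|^\beta\Big]<\infty.
\end{equation}

{\rm(ii)} Suppose that Assumption \ref{ass:2} holds or, more generally, that \eqref{eq:higher} holds for some $\beta>2$. Let $U$ be convex and the coefficients continuously Fr\'echet differentiable in $\theta$. Then \eqref{eq:adj} has a unique solution, and for a.e.\ $(t,\omega)$,
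\begin{equation}\label{eq:VI}
\big\la\bE[\bar\cH_u(t)\,|\,\mathscr F^Y_t],\,w-\bar u(t)\big\ra\ge0\qquad\text{for all }w\in U.
\end{equation}
\end{thm}

\begin{rmk}
Take $\phi=0$, $\psi=(x,u)$ and $h$ bounded, and write $\mu=(y,v)$. By Bayes' formula, \eqref{eq:VI} becomes
\[
\big\la\E[\bar Z(t)\bar H_u(t)\,|\,\mathscr F^Y_t]+\bE[\bar H_v(t)],\,w-\bar u(t)\big\ra\ge0,
\]
which is the condition of Tang and Meng (2016). A minimizer in their class $\{\E|u|_T^4<\infty\}$ is optimal in $U_{ad}$ by Lemmas \ref{lem:wp} and \ref{lem:trunc}. It satisfies \eqref{eq:higher} for every $\beta\in(2,4)$. So their theorem is a special case of (ii), without coercivity, when the coefficients are defined on the whole space and $\tilde gh$ is Lipschitz.
\end{rmk}

We first prove part (i), and then establish the variation formula that gives part (ii). Assumption \ref{ass:1} is in force throughout this section.

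\subsection{Higher Integrability of Optimal Controls}

We shall switch the control off once it has spent energy $\lambda$. This changes the mean-field term, and hence the likelihood, even on the paths where no switch occurs. The first lemma controls this effect. Its constants stay bounded although the energy may grow like a power of $1/\eps$.

\begin{lem}\label{lem:corr}
Fix $M,N\ge1$. Let $\alpha=(u,\mu)$ be regular, and let $u'$ be a control with $|u'(t)-u(t)|\le\gamma(t)$ for a deterministic function $\gamma$. Suppose
\[
\|\mu\|+\E^\alpha|u|_T^2\le M,\qquad \|\gamma\|+\|\Gamma(\alpha)-\mu\|\le M\eps,\qquad |u'|_T^2\le\eps^{-N}\ \text{a.s.}
\]
There are $\eps_0,C>0$, depending only on $M,N,K,T,a$ and the dimensions, such that for $\eps\le\eps_0$,
\[
\|\mu^{u'}-\mu\|\le C\eps,\qquad\E^{u'}|u'|_T^2\le C.
\]
\end{lem}

\begin{proof}
Let $\mu'=\mu^{u'}$, $\alpha'=(u',\mu')$ and $t_*=\max\{t\le T:|\mu'-\mu|_t\le\sqrt\eps\}$. Apply \eqref{eq:stab} at $t_*$ with $\rho=\sqrt\eps+M\eps$ and $s=2N$. Markov's inequality gives
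\[
\PP^{\alpha'}\big(Z^{\alpha'}(t_*)>eZ^\alpha(t_*)\big)\le C\eps^N.
\]
Splitting according to this event, we get
\begin{equation}\label{eq:split}
\E^{\alpha'}|u'|_{t_*}^2\le e\,\E^\alpha|u'|_{t_*}^2+\eps^{-N}C\eps^N\le C.
\end{equation}
Hence $|\kappa_\alpha+\kappa_{\alpha'}|_{t_*}\le C$ by \eqref{eq:mom}. Since $\mu'=\Gamma(\alpha')$, \eqref{eq:Gamma} gives, for $\nu$-a.e.\ $t$,
\[
|\mu'(t)-\mu(t)|\le|\Gamma(\alpha)(t)-\mu(t)|+K_0\gamma(t)+K_0\big(M\eps+|\mu'-\mu|_t\big)(\kappa_\alpha+\kappa_{\alpha'})(t).
\]
Squaring, integrating and using Gronwall's inequality, we find $|\mu'-\mu|_{t_*}\le C\eps$. This is less than $\sqrt\eps$ for small $\eps$, so $t_*=T$. The last display at $t=T$ then gives $|\mu'(T)-\mu(T)|\le C\eps$.
\end{proof}

Let $\cE=|\bar u|_T^2$, and for $\lambda\ge1$ define
\[
\tau_\lambda=\inf\{t:|\bar u|_t^2>\lambda\}\wedge T,\qquad u_\lambda=\bar u\one_{[0,\tau_\lambda]},\qquad\alpha_\lambda=(u_\lambda,\bar\mu).
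\]
Since $\tau_\lambda$ is an $\mathbb F^Y$-stopping time, $u_\lambda$ is a control. Its energy is $\cE\wedge\lambda$. The solutions of \eqref{eq:frozen} for $\alpha_\lambda$ and $\bar\alpha$ agree up to $\tau_\lambda$, so $\PP^{\alpha_\lambda}=\bP$ on $\mathscr F_{\tau_\lambda}$. Both $\cE\wedge\lambda$ and the event $A_\lambda=\{\tau_\lambda<T\}=\{\cE>\lambda\}$ are $\mathscr F_{\tau_\lambda}$-measurable, and $\bP(A_\lambda)\le C/\lambda$.

\begin{lem}\label{lem:trunc}
For every $\bar u\in U_{ad}$ and all large $\lambda$,
\begin{gather}
\|\Gamma(\alpha_\lambda)-\bar\mu\|\le C\lambda^{-1/4},\label{eq:defect}\\
\Big|J(u_\lambda)-J(\bar u)+\bE\int_{(\tau_\lambda,T]}\bar l\,d\nu\Big|\le\frac{K_0}\lambda\,\bE(\cE\wedge\lambda)^2+C\lambda^{-1/8}.\label{eq:trunc}
\end{gather}
In particular $J(u_\lambda)\to J(\bar u)$. Hence the infimum of $J$ over controls of bounded energy equals its infimum over $U_{ad}$.
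\end{lem}

\begin{proof}
Off $A_\lambda$, the controls, states and densities of $\alpha_\lambda$ and $\bar\alpha$ coincide on $[0,T]$. By \eqref{eq:ref} with $s=4/3$ and H\"older's inequality,
\begin{align*}
|\Gamma(\alpha_\lambda)(t)-\bar\mu(t)|&\le K_0\sum_{\alpha\in\{\bar\alpha,\alpha_\lambda\}}\big\|\one_{A_\lambda}(|\phi^\alpha(t)|+|\psi^\alpha(t)|)\big\|_{4/3,\alpha}\\
&\le K_0\bP(A_\lambda)^{1/4}(\kappa_{\bar\alpha}+\kappa_{\alpha_\lambda})(t).
\end{align*}
Since $\E^{\alpha_\lambda}|u_\lambda|_T^2\le\bE\cE$, we have $\|\kappa_{\alpha_\lambda}\|\le C$, and \eqref{eq:defect} follows.

Apply Lemma \ref{lem:corr} with $\alpha=\alpha_\lambda$, $u'=u_\lambda$, $\gamma=0$, $\eps=\lambda^{-1/4}$ and $N=4$. For $\alpha'=(u_\lambda,\mu^{u_\lambda})$ it gives $\|\mu^{u_\lambda}-\bar\mu\|\le C\lambda^{-1/4}$ and $\E^{\alpha'}(\cE\wedge\lambda)\le C$. Let $\Phi=\int l^{\alpha_\lambda}d\nu$ and $\Phi'=\int l^{\alpha'}d\nu$. Assumption \ref{ass:1}(iii), \eqref{eq:mom}, \eqref{eq:stab} and the Cauchy--Schwarz inequality give $\E^{\alpha'}|\Phi'-\Phi|\le C\lambda^{-1/4}$. The same estimates show that, under both $\PP^{\alpha_\lambda}$ and $\PP^{\alpha'}$,
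\[
\|\Phi\|_{L^{8/7}}\le C\big(1+\|\cE\wedge\lambda\|_{L^{8/7}}\big)\le C\lambda^{1/8}.
\]
By \eqref{eq:change} with $s=8/7$, we conclude that $|J(u_\lambda)-\E^{\alpha_\lambda}\Phi|\le C\lambda^{-1/8}$.

The costs of $\alpha_\lambda$ and $\bar\alpha$ accumulated on $[0,\tau_\lambda]$ have the same expectation. Therefore
\[
\E^{\alpha_\lambda}\Phi-J(\bar u)+\bE\int_{(\tau_\lambda,T]}\bar l\,d\nu=\E^{\alpha_\lambda}\int_{(\tau_\lambda,T]}l^{\alpha_\lambda}d\nu.
\]
Put $X=(x^{\alpha_\lambda})^*_T$. As $u_\lambda=0$ after $\tau_\lambda$, the absolute value of the right side is at most
\[
K_0\E^{\alpha_\lambda}[\one_{A_\lambda}X^2]+\frac C\lambda\le K_0\Big(\lambda\bP(A_\lambda)+\frac1\lambda\E^{\alpha_\lambda}X^4\Big)+\frac C\lambda.
\]
Now $\lambda^2\bP(A_\lambda)\le\bE(\cE\wedge\lambda)^2$, and $\E^{\alpha_\lambda}X^4\le K_0\bE(\cE\wedge\lambda)^2+C$ by \eqref{eq:mom}. This proves \eqref{eq:trunc}. The convergence of $J(u_\lambda)$ follows by dominated convergence, since $(\cE\wedge\lambda)^2/\lambda\le\cE$.
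\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $F(\lambda)=\bE(\cE-\lambda)^+$. Since $\int_{\tau_\lambda}^T|\bar u|^2dt=(\cE-\lambda)^+$, Assumption \ref{ass:2} gives
\[
\bE\int_{(\tau_\lambda,T]}\bar l\,d\nu\ge cF(\lambda)-C\,\bE[\one_{A_\lambda}(1+\bar x^*_T)]\ge cF(\lambda)-C\lambda^{-1/2}.
\]
Optimality gives $J(u_\lambda)\ge J(\bar u)$. So, with $K_*=K_0/c$, \eqref{eq:trunc} yields
\begin{equation}\label{eq:cacc}
\lambda F(\lambda)\le K_*\bE(\cE\wedge\lambda)^2+C\lambda^{7/8}
\end{equation}
for large $\lambda$. Let $G(\lambda)=\int_0^\lambda F(z)dz$. The identity
\[
\int_0^\lambda(y-z)^+dz=\tfrac12(y\wedge\lambda)^2+\lambda(y-\lambda)^+,\qquad y\ge0,
\]
shows that $\bE(\cE\wedge\lambda)^2=2(G(\lambda)-\lambda G'(\lambda))$. Substituting in \eqref{eq:cacc}, we get
\[
\lambda G'(\lambda)\le\vartheta G(\lambda)+C\lambda^{7/8},\qquad\vartheta=\max\Big\{\frac{15}{16},\frac{2K_*}{1+2K_*}\Big\}<1.
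\]
Thus $(\lambda^{-\vartheta}G)'\le C\lambda^{-17/16}$, and so $G(\lambda)\le C\lambda^\vartheta$ for large $\lambda$. It follows that
\[
\bP(\cE>\lambda)\le2\lambda^{-2}G(\lambda)\le C\lambda^{\vartheta-2}.
\]
Take $\beta=3-\vartheta$. Then $1<\beta/2<2-\vartheta$, so $\bE\cE^{\beta/2}<\infty$. The bound on $\bar x$ follows from \eqref{eq:mom}.
\end{proof}

\subsection{The Variation Formula}

In this subsection the coefficients are continuously differentiable in $(x,\mu)$, and \eqref{eq:higher} holds with $\beta=2s$ for a fixed $s\in(1,2]$.

We use the following result of Briand et al.\ (2003). Consider a BSDE with terminal value $\xi$ and a uniformly Lipschitz generator $f$, and suppose $|\xi|+\int_0^T|f(t,0,0)|dt\in L^s$ with $s>1$. Then there is a unique solution $(y,z)$ with $y^*_T+|z|_T\in L^s$, and this norm is at most a constant times the $L^s$ norm of the data. The filtration enters only through martingale representation. That property is preserved by equivalent changes of probability, so it holds for $(W,\bar W)$ in $\mathbb F$ under $\bP$.

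\begin{lem}\label{lem:adj}
Equation \eqref{eq:adj} has a unique solution, and this solution is integrable with exponent $s$.
\end{lem}

\begin{proof}
The value $\Lambda(T)=\bE[\bar l_\mu(T)]$ is prescribed. For any $\Lambda\in L^2(\nu;\mathbb H)$ with this terminal value, the data of the first BSDE are in $L^s(\bP)$. Once it is solved, the same is true of the second BSDE. The generator of the latter is Lipschitz, because Assumption \ref{ass:1}(ii) bounds $\bg\bar h_x$. That assumption also bounds $\bg\bar h_\mu$. By Minkowski's inequality, $\mathcal T\Lambda:=\bE\bar H_\mu$ belongs to $L^2(0,T;\mathbb H)$.

The differences of the solutions for $\Lambda$ and $\Lambda'$ have zero terminal values and square-integrable data. The $L^2$ estimate on $[t,T]$ and Minkowski's inequality give
\[
\Big(\int_t^T|\mathcal T\Lambda-\mathcal T\Lambda'|^2dt'\Big)^{1/2}\le C\int_t^T\kappa_{\bar\alpha}|\Lambda-\Lambda'|dt'.
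\]
Partition $[0,T]$ into finitely many intervals $I$ with $C\|\kappa_{\bar\alpha}\|_{L^2(I)}\le1/2$. Working backwards from $T$, the contraction principle determines $\Lambda$ uniquely on each interval. The same argument applies to every exponent in $(1,s]$, which gives uniqueness among all solutions.
\end{proof}

Put
\[
\Xi=1+|\bar\theta|+|p|+|q|+|\tilde q|+|\tilde R|+|\Lambda|\big(1+\bar Z^{-1}\one_{\{\psi\not\equiv0\}}\big),
\]
with $q,\tilde q,\tilde R$ set to zero at $T$. Then $\|\Xi\|\in L^s(\bP)$, and Assumption \ref{ass:1} gives
\begin{equation}\label{eq:Hlip}
|\cH(t,\theta)-\bar\cH(t)|\le C\big(\Xi(t)+|\theta-\bar\theta(t)|\big)|\theta-\bar\theta(t)|.
\end{equation}

Let $v_\eps$ be controls satisfying
\begin{equation}\label{eq:pert}
|v_\eps(t)-\bar u(t)|\le\gamma_\eps(t),\qquad\gamma_\eps\text{ deterministic},\qquad\|\gamma_\eps\|\le C\eps.
\end{equation}
We do not know that $v_\eps$ is admissible, so we truncate it. Fix $N\ge12$ with $N(1-1/s)\ge3$, and put
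\[
\lambda=\eps^{-N},\qquad u^\eps=v_\eps\one_{[0,\tau_\lambda]}.
\]
For small $\eps$ we have $|u^\eps|_T^2\le\eps^{-N-1}$, so $u^\eps\in U_{ad}$. A superscript $\eps$ marks the associated objects, and $\delta f=f^\eps-\bar f$. Define
\[
L=Z^\eps/\bar Z,\qquad\sigma=\tau_\lambda\wedge\inf\{t:|\log L(t)|\ge1\}.
\]
On $\mathscr F_\sigma$ we have $\PP^\eps=L(\sigma)\bP$, with $e^{-1}\le L(\sigma)\le e$.

\begin{lem}\label{lem:small}
For small $\eps$ we have $\|\delta\mu\|\le C\eps$, and
\begin{gather}
(\delta x)^*_\sigma+(L-1)^*_\sigma+\|\one_{[0,\sigma]}\delta\theta\|=O(\eps)\quad\text{in }L^j(\bP)\text{ for every }j<\infty,\label{eq:small}\\
\bP(\sigma<T)+\PP^\eps(\sigma<T)\le C\eps^N,\qquad\E^\eps\big[\big((x^\eps)^*_T+|u^\eps|_T\big)^{2s}\big]\le C.\label{eq:rare}
\end{gather}
\end{lem}

\begin{proof}
The bound on $\delta\mu$ follows from \eqref{eq:defect} and Lemma \ref{lem:corr}, applied to $\alpha_\lambda$ and $u^\eps$ with $N+1$ in place of $N$. So \eqref{eq:stab} applies to $\alpha_\lambda$ and $(u^\eps,\mu^\eps)$ with $\rho=C\eps$. Since $\alpha_\lambda$ and $\bar\alpha$ agree up to $\tau_\lambda$, this gives \eqref{eq:small}. With Markov's inequality it also gives
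\[
\bP(\sigma<T)\le\bP(A_\lambda)+\bP\big((\log L)^*_{\tau_\lambda}\ge1\big)\le C\eps^N,
\]
and $\PP^\eps(\sigma<T)\le e\,\bP(\sigma<T)$. Likewise $\PP^\eps(Z^\eps(T)>eZ^{\alpha_\lambda}(T))\le C\eps^{s(N+1)}$. Splitting as in \eqref{eq:split}, we obtain
\[
\E^\eps|u^\eps|_T^{2s}\le e\,\E^{\alpha_\lambda}|u^\eps|_T^{2s}+C\le C(1+\bE\cE^s).
\]
The bound on $x^\eps$ follows from \eqref{eq:mom}.
\end{proof}

\begin{lem}\label{lem:var}
Let $\mathcal R=\delta\cH-\la\bar\cH_x,\delta x\ra-\la\bar H_\mu,\delta\mu\ra$, where $\delta\cH(t)=\cH(t,\theta^\eps(t))-\bar\cH(t)$. Then
\begin{equation}\label{eq:var}
\begin{aligned}
J(u^\eps)-J(\bar u)={}&\E^\eps\Big[\int_{[0,\sigma]}\mathcal R\,d\nu+\int_0^\sigma\la\delta x,\tilde q\,\delta h\ra dt\Big]\\
&+\bE\Big[(L(\sigma)-1)\int_{[0,\sigma]}\big(\la\bar H_\mu,\delta\mu\ra-\bar Z^{-1}\la\Lambda,\delta\psi\ra\big)d\nu\Big]+O(\eps^3).
\end{aligned}
\end{equation}
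\end{lem}

\begin{proof}
Write $\simeq$ for equality up to $O(\eps^3)$. By \eqref{eq:rare} and the choice of $N$, a variable bounded in $L^s(\bP)$ or $L^s(\PP^\eps)$ contributes $O(\eps^3)$ to the corresponding expectation on $\{\sigma<T\}$.

Let $\hat l=l+\la\Lambda,\phi\ra$. By \eqref{eq:adj}, $r(0)=\bE\int\hat l(t,\bar\theta(t))\,\nu(dt)$. The last line of \eqref{eq:state} therefore gives
\begin{equation}\label{eq:lagr}
J(u^\eps)-J(\bar u)=\E^\eps\int\hat l^\eps d\nu-r(0)+\int\la\Lambda,\E\,\delta\psi-\delta\mu\ra d\nu.
\end{equation}
Take expectations of $r(\sigma)$ and $\la p(\sigma),\delta x(\sigma)\ra$ under $\PP^\eps$, using It\^o's formula, \eqref{eq:diff} and $d\bar W=dW^\eps+\delta h\,dt$. The stochastic integrals stopped at $\sigma$ are martingales, by \eqref{eq:small} and the H\"older and BDG inequalities. On $\{\sigma<T\}$ the boundary terms contribute $O(\eps^3)$; for $\la p,\delta x\ra$, use H\"older's inequality and \eqref{eq:small} with $j=N$. We obtain
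\begin{align*}
\E^\eps\int\hat l^\eps d\nu-r(0)&\simeq\E^\eps\Big[\int_{[0,\sigma]}\delta\hat l\,d\nu+\int_0^\sigma\la\tilde R,\delta h\ra dt\Big],\\
\E^\eps\int_{[0,\sigma]}\la\bar\cH_x,\delta x\ra d\nu&\simeq\E^\eps\int_0^\sigma\big(\la p,\delta b-\bg\delta h\ra+\la q,\delta g\ra+\la\tilde q,\delta\tilde g\ra+\la\delta x,\tilde q\,\delta h\ra\big)dt.
\end{align*}
By the definition of $H$, these combine to
\begin{equation}\label{eq:comb}
\E^\eps\int\hat l^\eps d\nu-r(0)\simeq\E^\eps\Big[\int_{[0,\sigma]}\big(\delta H+\la\Lambda,\delta\phi\ra-\la\bar\cH_x,\delta x\ra\big)d\nu+\int_0^\sigma\la\delta x,\tilde q\,\delta h\ra dt\Big].
\end{equation}

As in the proof of \eqref{eq:defect}, the function $t\mapsto\E[\one_{\{\sigma<T\}}|\delta\psi(t)|]$ has $L^2(\nu)$ norm $O(\eps^{N/4})$, hence $O(\eps^3)$. Since $\Lambda=\bE\bar H_\mu$, the last term of \eqref{eq:lagr} is therefore $\simeq-\bE X$, where
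\[
X=\int_{[0,\sigma]}\big(\la\bar H_\mu,\delta\mu\ra-\bar Z^{-1}\la\Lambda,\delta\psi\ra\big)d\nu.
\]
Finally, $-\bE X=-\E^\eps X+\bE[(L(\sigma)-1)X]$. Adding this to \eqref{eq:comb} gives \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By part (i) or by hypothesis, \eqref{eq:higher} holds, and we may lower $\beta$ so that $\beta\le4$. Lemma \ref{lem:adj} gives the adjoint process. Let $v$ be a control such that $v-\bar u$ is bounded. Then $v_\eps=\bar u+\eps(v-\bar u)$ satisfies \eqref{eq:pert}.

By \eqref{eq:small} and H\"older's inequality, every term of \eqref{eq:var} except the one containing $\mathcal R$ is $O(\eps^2)$. By \eqref{eq:Hlip} and the differentiability of $\cH$ at $\bar\theta$, on $[0,\sigma]$ we have
\[
|\mathcal R-\eps\la\bar\cH_u,v-\bar u\ra|\le\omega_\eps|\delta\theta|+C|\delta\theta|^2,
\]
where $0\le\omega_\eps\le C\Xi$ and $\omega_\eps\to0$ in $\nu\otimes\bP$-measure. Dominated convergence gives $\|\omega_\eps\|\to0$ in $L^s(\bP)$. By \eqref{eq:small}, the right side therefore contributes $o(\eps)$ to \eqref{eq:var}. Also, $L(\sigma)\one_{[0,\sigma]}$ is bounded and tends to $1$ in measure. Thus
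\[
0\le\lim_{\eps\downarrow0}\frac{J(u^\eps)-J(\bar u)}\eps=\bE\int_0^T\big\la\bE[\bar\cH_u(t)\,|\,\mathscr F^Y_t],\,v(t)-\bar u(t)\big\ra dt,
\]
where we use an $\mathbb F^Y$-progressive version of the conditional expectation.

Fix $w\in U$ and $j\ge1$. Take $v=w$ on the set where $|\bar u|\le j$ and the left side of \eqref{eq:VI} is negative, and $v=\bar u$ elsewhere. The last inequality shows that this set is null. Letting $j\to\infty$ and letting $w$ run through a countable dense subset of $U$ proves \eqref{eq:VI}.
\end{proof}

\section{Stochastic Maximum Principle for a General Control Domain}

We now drop the convexity of $U$ and the differentiability in $u$. Let $D$ denote the derivative in $(x,\mu)$.

\begin{ass}\label{ass:3}
We have $\psi\equiv0$. The functions $f=b,g,\tilde g,h,\phi,l$ are twice continuously Fr\'echet differentiable in $(x,\mu)$. For $u\in U$,
\[
|D^2f(t,\theta)|\le K,\qquad|\tilde g(t,\theta)D^2h(t,\theta)|\le K,\qquad|\phi(t,x,u)|\le K(1+|x|).
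\]
\end{ass}

The last bound is automatic, with a larger $K$, if $U$ is bounded or $\phi$ does not depend on $u$.

Let $\Sigma=(g,\tilde g)$, with columns $\Sigma^1,\dots,\Sigma^{d+d'}$. Put $\bar V=(W,\bar W)$ and $\mathsf A=\bar b_x-\bg\bar h_x$. The second-order adjoint equation, for symmetric matrices, is
\begin{equation}\label{eq:adj2}
-dP=\Psi\,dt-\sum_jQ^jd\bar V^j,\qquad P(T)=\bar\cH_{xx}(T),
\end{equation}
where
\[
\Psi=\mathsf A^\top P+P\mathsf A+\sum_j\big((\bar\Sigma^j_x)^\top P\bar\Sigma^j_x+(\bar\Sigma^j_x)^\top Q^j+Q^j\bar\Sigma^j_x\big)+\bar\cH_{xx}+\tilde q\bar h_x+(\tilde q\bar h_x)^\top.
\]
Its linear part has bounded coefficients, and its data are bounded by $C\Xi$. So, when \eqref{eq:higher} holds with $\beta=2s\le4$, it has a unique solution with $P^*_T+|Q|_T\in L^s(\bP)$. Set
\[
\mathcal G(t,\theta)=H(t,\theta)-\bar H(t)+\tfrac12\operatorname{tr}\big[(\Sigma(t,\theta)-\bar\Sigma(t))^\top P(t)(\Sigma(t,\theta)-\bar\Sigma(t))\big].
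\]

\begin{thm}\label{thm:peng}
Let Assumptions \ref{ass:1} and \ref{ass:3} hold, and let $\bar u$ be optimal for Problem \ref{pro:main}. Suppose that Assumption \ref{ass:2} holds or, more generally, that \eqref{eq:higher} holds for some $\beta>2$. Let $v$ be a control such that $v-\bar u$ is bounded, and put $\tilde\mu(t)=\bE[\phi(t,\bar x(t),v(t))]$. Then
\begin{equation}\label{eq:peng}
\bE\big[\mathcal G(t,\bar x(t),\tilde\mu(t),v(t))\big]\ge0\qquad\text{for a.e.\ }t.
\end{equation}
If $\phi$ does not depend on $u$, then for each $w\in U$,
\begin{equation}\label{eq:peng2}
\bE\big[\mathcal G(t,\bar x(t),\bar\mu(t),w)\,\big|\,\mathscr F^Y_t\big]\ge0\qquad\text{for a.e.\ }(t,\omega),
\end{equation}
where the conditional expectation is computed on the sets $\{|\bar u(t)|\le j\}$, $j\ge1$.
\end{thm}

By Theorem \ref{thm:main}(i), we may work in the setting of Section 2.2. Fix $t_0\in[0,T)$ and let $I_\eps=[t_0,t_0+\eps^2]$. Put $v_\eps=v$ on $I_\eps$ and $v_\eps=\bar u$ elsewhere. Then \eqref{eq:pert} holds, so Lemmas \ref{lem:small} and \ref{lem:var} apply. We use the versions of $\mu^\eps$ and $\bar\mu$ given for every $t$ by \eqref{eq:state}, and define
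\[
e_\eps(t)=\mu^\eps(t)-\bE[\phi(t,\bar x(t),v_\eps(t))].
\]
Thus $\delta\mu=e_\eps+\one_{I_\eps}(\tilde\mu-\bar\mu)$. The next lemma is the counterpart of an observation of Buckdahn et al.\ (2011) for fully observed systems: the mean reacts to a spike less strongly than the state does.

\begin{lem}\label{lem:mean}
We have $\sup_t|e_\eps(t)|\le C\eps$ and $\|e_\eps\|=o(\eps)$.
\end{lem}

\begin{proof}
By \eqref{eq:rare} and the bound on $\phi$, uniformly in $t$,
\[
e_\eps(t)=\bE\big[\one_{\{t\le\sigma\}}\big(L(t)\phi(t,x^\eps(t),v_\eps(t))-\phi(t,\bar x(t),v_\eps(t))\big)\big]+O(\eps^3).
\]
The first assertion now follows from \eqref{eq:small}. Put $\xi_\eps(t)=\delta x(t\wedge\sigma)/\eps$, $\zeta_\eps(t)=(L(t\wedge\sigma)-1)/\eps$ and $\eta_\eps=e_\eps/\eps$. Taylor's formula gives
\begin{equation}\label{eq:eta}
\eta_\eps(t)=\bE[\bar\phi_x(t)\xi_\eps(t)+\bar\phi(t)\zeta_\eps(t)]+O(\eps),\qquad t\notin I_\eps.
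\end{equation}

Let $f$ be one of $b,g,\tilde g,h$, or the map $\theta\mapsto\bg(t)h(t,\theta)$. On $[0,\sigma]\setminus I_\eps$,
\begin{equation}\label{eq:taylor}
|\delta f-\bar f_x\delta x-\bar f_\mu e_\eps|\le C(|\delta x|+|e_\eps|)^2.
\end{equation}
For $\bg h$ this needs a comment. Its second derivative is bounded within distance $1$ of $\bar\theta$ by Assumption \ref{ass:3}, and Assumption \ref{ass:1}(ii) covers larger distances. Consequently
\[
\eps^{-1}\one_{[0,\sigma]}\delta f-\bar f_x\xi_\eps-\bar f_\mu\eta_\eps
\]
tends to zero in $dt\otimes\bP$-measure. It is bounded in $L^2(dt\otimes\bP)$ by \eqref{eq:small}, so it tends to zero weakly in that space.

Any sequence $\eps\downarrow0$ has a subsequence along which $(\xi_\eps,\eta_\eps)$ converges weakly in $L^2(dt\otimes\bP)$, say to $(\xi,\eta)$. On $[0,\sigma]$,
\[
d\,\delta x=(\delta b-\bg\delta h-\delta\tilde g\,\delta h)dt+\delta g\,dW+\delta\tilde g\,d\bar W,\qquad dL=L\la\delta h,d\bar W\ra.
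\]
By \eqref{eq:small}, the terms $\delta\tilde g\,\delta h$ and $(L-1)\delta h$ contribute $O(\eps^2)$ in $L^2(\bP)$ after integration. The Lebesgue and It\^o integrals are bounded linear maps, hence weakly continuous. So for each $t$, $(\xi_\eps(t),\zeta_\eps(t))$ converges weakly in $L^2(\bP)$ to $(\xi(t),\zeta(t))$, where we take the continuous version of $\xi$ and
\[
d\xi=(\dot b-\bg\dot h)dt+\dot g\,dW+\dot{\tilde g}\,d\bar W,\qquad d\zeta=\la\dot h,d\bar W\ra,\qquad(\xi,\zeta)(0)=0.
\]
Here $\dot f=\bar f_x\xi+\bar f_\mu\eta$.

The linear map in \eqref{eq:eta}, from $L^2(\bP;\R^{n+1})$ to $\mathbb H$, is Hilbert--Schmidt and hence compact. Therefore $\eta_\eps(t)\to\bE[\bar\phi_x\xi+\bar\phi\zeta](t)$ in norm for every $t\ne t_0$, and this limit equals $\eta(t)$ for a.e.\ $t$. In particular $|\eta(t)|^2\le C\,\bE(|\xi(t)|^2+|\zeta(t)|^2)$, and Gronwall's inequality gives $\xi=0$ and $\zeta=0$. So $\eta_\eps(t)\to0$ for all $t\ne t_0$, including $t=T$. Bounded convergence completes the proof.
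\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peng}]
Add $|P|+|Q|$ to $\Xi$, with $Q(T)=0$. We still have $\|\Xi\|\in L^s(\bP)$. Let $\varrho=|\delta x|+|e_\eps|$, so that $\varrho^*_\sigma=O(\eps)$ in every $L^j(\bP)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:mean},
\begin{equation}\label{eq:oeps}
\int\Xi\,(\one_{I_\eps}+|e_\eps|)d\nu\le\eps\|\Xi\one_{I_\eps}\|+\|\Xi\|\,\|e_\eps\|=o(\eps)\quad\text{in }L^s(\bP).
\end{equation}
Since $\psi=0$ and $\tilde\mu-\bar\mu$ is bounded, the second line of \eqref{eq:var} is $o(\eps^2)$.

On $[0,\sigma]\setminus I_\eps$, Taylor's formula, with $\bg h$ treated as in \eqref{eq:taylor}, gives
\begin{equation}\label{eq:R2}
\big|\mathcal R-\tfrac12\la\bar\cH_{xx}\delta x,\delta x\ra\big|\le\omega_\eps\varrho^2+C\Xi|e_\eps|\varrho.
\end{equation}
Here again $0\le\omega_\eps\le C\Xi$ and $\omega_\eps\to0$ in $\nu\otimes\bP$-measure. By dominated convergence and \eqref{eq:oeps}, the expected $\nu$-integral of the right side is $o(\eps^2)$. In particular, the atom at $T$ in \eqref{eq:var} contributes $\frac12\E^\eps\la P(\sigma)\delta x(\sigma),\delta x(\sigma)\ra+o(\eps^2)$. By It\^o's formula under $\PP^\eps$, this equals $\E^\eps\int_0^\sigma\mathcal S\,dt+o(\eps^2)$, where
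\begin{align*}
\mathcal S={}&\la P\delta x,\delta b-\bg\delta h\ra+\sum_j\Big(\tfrac12\la P\delta\Sigma^j,\delta\Sigma^j\ra+\la Q^j\delta x,\delta\Sigma^j\ra\Big)\\
&-\tfrac12\la\Psi\delta x,\delta x\ra+\tfrac12\sum_{i=1}^{d'}\delta h^i\la Q^{d+i}\delta x,\delta x\ra.
\end{align*}
Thus
\[
J(u^\eps)-J(\bar u)=\E^\eps\int_0^\sigma\mathcal D\,dt+o(\eps^2),\qquad\mathcal D=\mathcal R+\la\delta x,\tilde q\,\delta h\ra+\mathcal S.
\]

Outside $I_\eps$, insert \eqref{eq:taylor} and \eqref{eq:R2} into $\mathcal D$. The quadratic forms in $\delta x$ cancel by the definition of $\Psi$, and what remains satisfies
\[
|\mathcal D|\le\omega_\eps\varrho^2+C\Xi\,(|e_\eps|\varrho+\varrho^3+\varrho^4).
\]
This contributes $o(\eps^2)$.

On $I_\eps\cap[0,\sigma]$ we have $\theta^\eps=\tilde\theta+(\delta x,e_\eps,0)$, where $\tilde\theta=(\bar x,\tilde\mu,v)$ and $|\tilde\theta-\bar\theta|\le C$. Assumption \ref{ass:1}(i) and (ii) give $|\bg(h(t,\theta^\eps)-h(t,\tilde\theta))|\le C\varrho$. Together with the Lipschitz bounds on the other coefficients, this yields
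\[
|\mathcal D-\mathcal D_0|\le C\Xi(\varrho+\varrho^3),\qquad
\mathcal D_0=\mathcal G(t,\tilde\theta)+\la\Lambda,\phi(t,\bar x,v)-\bar\phi\ra-\la\bar H_\mu,\tilde\mu-\bar\mu\ra.
\]
By \eqref{eq:oeps}, the error contributes $o(\eps^2)$. Since $|\mathcal D_0|\le C\Xi$, estimates \eqref{eq:small}, \eqref{eq:rare} and \eqref{eq:oeps} allow us to replace $\PP^\eps$ by $\bP$ and $\sigma$ by $T$, with another error $o(\eps^2)$. The last two terms of $\mathcal D_0$ cancel in $\bP$-expectation, because $\Lambda=\bE\bar H_\mu$. Hence
\[
0\le J(u^\eps)-J(\bar u)=\int_{t_0}^{t_0+\eps^2}\bE[\mathcal G(t,\tilde\theta(t))]dt+o(\eps^2).
\]
Lebesgue's differentiation theorem gives \eqref{eq:peng}. If $\phi$ does not depend on $u$, then $\tilde\mu=\bar\mu$. Choosing $v$ as at the end of the proof of Theorem \ref{thm:main}(ii) gives \eqref{eq:peng2}.
\end{proof}

\section{Application and Examples}

\subsection{An LQ Problem with Linear Observation}

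Let $d=1$ and $U=\R^k$, and write $\hat x=\E^u[x]$ and $\hat u=\E^u[u]$. Consider
\[
\left\{
\begin{aligned}
dx&=(A_1x+A_2\hat x+B_1u+B_2\hat u)dt+(C_1x+C_2\hat x+D_1u+D_2\hat u)dW+G\,dW^u,\\
dY&=Fx\,dt+dW^u,
\end{aligned}
\right.
\]
with the cost
\begin{align*}
J(u)=\E^u\Big[&\int_0^T\big(\la Q_1x,x\ra+\la Q_2\hat x,\hat x\ra+\la N_1u,u\ra+\la N_2\hat u,\hat u\ra\big)dt\\
&+\la M_1x(T),x(T)\ra+\la M_2\hat x(T),\hat x(T)\ra\Big].
\end{align*}
All matrices are deterministic, measurable and bounded, and the weights are symmetric.

\begin{cor}
Suppose $Q_1\ge0$, $M_1\ge0$ and $N_1\ge cI$ with $c>0$. Every optimal control $\bar u\in U_{ad}$ satisfies \eqref{eq:higher} for some $\beta>2$. With $(p,q)$ from \eqref{eq:adj}, for a.e.\ $(t,\omega)$,
\[
2N_1\bar u+2N_2\bE[\bar u]+\bE[B_1^\top p+D_1^\top q\,|\,\mathscr F^Y_t]+\bE[B_2^\top p+D_2^\top q]=0.
\]
\end{cor}

\begin{proof}
Take $\phi=(x,u)$ and $\psi=0$. Assumption \ref{ass:1} holds because $\tilde g=G$ is bounded, and Assumption \ref{ass:2} follows from the sign conditions. Apply Theorem \ref{thm:main}. Since $U=\R^k$, \eqref{eq:VI} says that $\bE[\bar\cH_u\,|\,\mathscr F^Y_t]=0$, which is the stated identity.
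\end{proof}

The system of Sun et al.\ (2025) is the case with no mean-field terms and $C_1=0$, $G=0$. For it, the corollary gives a necessary condition with no bound imposed on the energy.

\subsection{No Fixed Higher Moment Can Be Assumed}

\begin{prop}
For every $\beta>2$ there is a scalar LQ problem with a bounded random terminal weight, satisfying Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3}, whose unique optimal control has $\bE|\bar u|_T^\beta=\infty$. This problem has no minimizer in the class $\{\E|u|_T^\beta<\infty\}$.
\end{prop}

\begin{proof}
Take $d'=1$, $U=\R$, $h=0$ and no mean-field term, so that $\PP^u=\PP$. Let $dx=u\,dY$ and $x(0)=1$. Choose $\eta\in(0,1)$ so small that $\pi=(1-\eta)/2$ satisfies $2^\beta\pi^2>1$, and put $\varkappa=\eta/(1+\eta)$. Fix times $0=t_0<t_1<\cdots$ increasing to $T$. Set $N(t)=\varkappa$ on $[t_{2j},t_{2j+1})$ and $N(t)=1/\varkappa$ on $[t_{2j+1},t_{2j+2})$. Let $E_i$ be an event of probability $\pi$ determined by $Y(t_{i+1})-Y(t_i)$.

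We define a planar process $(X,S)$ at the times $t_i$, starting from $(1,1)$. If it has not stopped by time $t_{2j}$, it is at $2^j(1,1)$, and its next two moves are
\begin{align*}
2^j(1,1)&\longrightarrow
\begin{cases}
2^j(2+\eta,\,1-\eta)&\text{on }E_{2j},\\
2^j(\eta,\,1+\varkappa(1-\eta))&\text{otherwise, and it stops};
\end{cases}\\
2^j(2+\eta,1-\eta)&\longrightarrow
\begin{cases}
2^{j+1}(1,1)&\text{on }E_{2j+1},\\
2^j(2+\eta+\varkappa(1-\eta),\,0)&\text{otherwise, and it stops}.
\end{cases}
\end{align*}
Each move has conditional mean zero and satisfies $\Delta S=-N\Delta X$. The point $2^j(1,1)$ is reached with probability $\pi^{2j}$. So the process stops a.s., and it is bounded in $L^2$ because $4\pi^2<1$. Extend it to a continuous $\mathbb F^Y$-martingale on $[0,T]$ by conditional expectations. Then
\[
dX=\bar u\,dY,\qquad dS=-N\bar u\,dY
\]
for a square-integrable control $\bar u$. The list of stopping points shows that $M=S(T)/X(T)$ takes values in $[0,2/\eta]$.

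Let $J(u)=\E[\int_0^TNu^2dt+Mx(T)^2]$. For any square-integrable control $w$, It\^o's isometry gives
\[
\E\Big[\int_0^TN\bar uw\,dt+MX(T)\int_0^Tw\,dY\Big]=0.
\]
Hence $J(\bar u+w)\ge J(\bar u)+\varkappa\,\E|w|_T^2$, so $\bar u$ is the unique optimal control. On the other hand, $\E X(T)^\beta\ge(\eta2^j)^\beta\pi^{2j}$ for every $j$, and the right side tends to infinity. By the BDG inequality, $\E|\bar u|_T^\beta=\infty$. By Lemma \ref{lem:trunc}, a minimizer in the smaller class would be optimal in $U_{ad}$, so none exists.
\end{proof}

For $\beta=4$, this problem has no optimal control in the class of Tang and Meng (2016), while Theorem \ref{thm:main} applies to its optimal control in $U_{ad}$.

\subsection{The Compatibility Condition Cannot Be Dropped}

\begin{prop}\label{prop:fail}
There is a scalar problem with random $C^1$ coefficients, bounded $h$, $U=[0,1]$ and no mean-field term, with the following properties. It satisfies Assumptions \ref{ass:1} and \ref{ass:2} except for condition {\rm(ii)}, and it satisfies the hypotheses of Theorem 2.1 of Tang and Meng (2016). The control $\bar u=0$ is optimal and \eqref{eq:adj} has a unique solution, but \eqref{eq:VI} fails.
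\end{prop}

\begin{proof}
Let $\chi$ be a bounded, odd, nondecreasing $C^1$ function with bounded derivative, such that $\chi(z)=z/\log(e/z)$ for $0<z\le1$. Then $\chi(0)=\chi'(0)=0$ and $\chi(1)=1$. Take $T=2$, $a=1$, $d'=1$ and $g=0$. For $t\ge1$ let $\xi(t)=\exp\{Y(t)-Y(1)-(t-1)/2\}$. With $c_0>0$ to be chosen, set
\begin{gather*}
b=u\one_{\{t<1\}},\qquad\tilde g=x\one_{\{t\ge1\}},\qquad h=-\chi(x-\xi(t))\one_{\{t\ge1\}},\\
l=-c_0u\one_{\{t<1\}}\ \ (t<2),\qquad m=\chi(x-\xi(2)).
\end{gather*}
The stated hypotheses hold. Equation \eqref{eq:frozen} is well posed, since its state coefficients are locally Lipschitz and of linear growth.

For a control $u$, let $\eta=\int_0^1u\,dt\in[0,1]$. On $[1,2]$, the process $y=x/\xi-1$ solves
\[
y'=(1+y)\chi(\xi y),\qquad y(1)=\eta.
\]
It is nonnegative and nondecreasing. Since $\eta$ is independent of $\xi$, we have $J(u)=\E[f(\eta)-c_0\eta]$. Here $f(\eta)=\E[Z(2)\chi(\xi(2)y(2))]$ is computed for deterministic $\eta$, does not depend on $c_0$, and satisfies $f(0)=0$.

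Fix $\eta\in(0,1]$. Let $M=\log^2(e/\eta)\ge1$ and $E=\{\xi\ge M\text{ on }[3/2,2]\}$. On $E$, the function $z=My$ satisfies $z'\ge M\chi(z)$ on $[3/2,2]$, and $z(3/2)\ge\eta$. While $z<1$, this gives $(\log^2(e/z))'\le-2M$. If $z(2)<1$, we would get $\log^2(e/z(2))\le0$, which is impossible. So $\chi(\xi(2)y(2))\ge1$ on $E$.

The event $E$ occurs if $Y(3/2)-Y(1)\ge\log M+2$ and $Y-Y(3/2)\ge-1$ on $[3/2,2]$. Hence $\PP(E)\ge C^{-1}\exp(-C\log^2M)$. Since $h$ is bounded, the Cauchy--Schwarz inequality gives
\[
f(\eta)\ge\E[Z(2)\one_E]\ge\frac{\PP(E)^2}{\E[1/Z(2)]}\ge C^{-1}e^{-C\log^2M},
\]
with $C$ independent of $\eta$. As $\eta=e^{1-\sqrt M}$, there is $c_0>0$ such that $f(\eta)\ge c_0\eta$ on $[0,1]$. With this $c_0$, the control $\bar u=0$ is optimal.

Along $\bar u$ we have $\bar x=\xi$ on $[1,2]$. So $\bar h$, $\bar h_x$, $\bar l$ and $\bar l_x$ all vanish, including at $t=2$. The adjoint equation is then linear and homogeneous with bounded coefficients, and its unique solution is zero. Thus $\bar\cH_u=-c_0$ on $[0,1)$, and \eqref{eq:VI} fails for $w=1$.
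\end{proof}

\end{document}
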